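# How Much Can Slicing Increase the Sinkhorn Divergence?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced-Sinkhorn divergence averages the Sinkhorn divergences between one-dimensional projections of two measures. It was introduced with the assertion that it never exceeds the Sinkhorn divergence, which is true in both limits of the regularization $\varepsilon$. We show that the assertion fails for every $\varepsilon>0$, in every dimension $d\ge2$, even with a multiplicative constant. We then determine how the best constant grows on a ball of radius $R$, for the costs $|x-y|^p$ with $1\le p\le2$. It is of order $(1+R/\varepsilon)^{(d-1)/2}$ for $p=1$, exponential in $R^p/\varepsilon$ for $1<p<2$, and infinite for $p=2$. For $p<2$ and large $d$, the original inequality holds up to a threshold $R^p/\varepsilon\asymp\log d$. For $p=1$, regularizing the slices by $(1+\eta)\varepsilon$ restores a comparison on all of $\mathbb R^d$, with a constant of optimal order $\eta^{-(d-1)/2}$.

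## 1 Introduction

Sliced divergences compare probability measures through their one-dimensional projections. They are cheap to compute and to estimate, and the price is usually understood to be a loss of discriminative power. Nadjahi et al. [1] made this precise for integral probability metrics. They also introduced the sliced version $\overline{\mathbf{SW}}_{p,\varepsilon}$ of the Sinkhorn divergence $\overline{\mathbf W}_{p,\varepsilon}$ [2, 3]. They showed that slicing decreases the entropic transport cost [1, Theorem 7], stated without proof that their results carry over to the debiased divergences, and tested numerically for $p=1$ the inequality
$$\overline{\mathbf{SW}}_{p,\varepsilon}(\mu,\nu)\le\overline{\mathbf W}_{p,\varepsilon}(\mu,\nu).\tag{1}$$
There are good reasons to expect (1). It holds for the Wasserstein cost, which is the limit $\varepsilon\to0$ [4], and for the energy distance, which is the limit $\varepsilon\to\infty$ [5, 6]. However, debiasing subtracts two self-transport costs, and slicing decreases these too.

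Comparisons between sliced and unsliced Wasserstein distances have since been studied in depth [7, 8, 9], but these concern $\varepsilon=0$. For $\varepsilon>0$, the closest results bound $\overline{\mathbf W}_{p,\varepsilon}$ from below by a kernel norm after a nonlinear change of variables [3, 10], describe its local geometry [11, 12], or compare it with the Wasserstein cost up to an additive error [13]. None of them gives a multiplicative comparison with the projections, since the change of variables does not commute with projecting.

In this paper, we ask by what factor slicing can increase the Sinkhorn divergence. On a ball of radius $R$, the answer has three regimes.

| Cost | Largest value of $\overline{\mathbf{SW}}_{p,\varepsilon}/\overline{\mathbf W}_{p,\varepsilon}$ | Result |
|---|---|---|
| $p=1$ | of order $(1+R/\varepsilon)^{(d-1)/2}$ | Theorem 1 |
| $1<p<2$ | exponential in $R^p/\varepsilon$ | Theorem 2 |
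| $p=2$ | infinite, for all $R$ and $\varepsilon$ | Theorem 3 |

We then locate the range in which (1) is true (Corollary 1) and give a corrected inequality that needs no support assumption (Corollary 2). We also show that for $p<2$ the two divergences are equivalent on bounded sets, with no loss in the exponent (Corollary 3).

## 2 Preliminaries and Technical Background

**Notations.** Let $\mathsf B_R$ be the closed centered ball of radius $R$ in $\mathbb R^d$, and $\mathcal P(\mathsf B_R)$ the set of probability measures on it. Let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$. The image of a signed measure $b$ under $x\mapsto\theta\cdot x$ is written $b_\theta$. We set $m_{p,d}=\int|\theta_1|^p\,d\sigma$. For $p\in[1,2]$, it satisfies $(2/(\pi d))^{p/2}\le m_{p,d}\le d^{-p/2}$.

**Sinkhorn and Sliced-Sinkhorn divergences.** For $\varepsilon>0$, let
$$\mathbf W_{p,\varepsilon}(\mu,\nu)=\inf_\pi\int|x-y|^p\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$
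where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Define
$$\overline{\mathbf W}_{p,\varepsilon}(\mu,\nu)=\mathbf W_{p,\varepsilon}(\mu,\nu)-\tfrac12\mathbf W_{p,\varepsilon}(\mu,\mu)-\tfrac12\mathbf W_{p,\varepsilon}(\nu,\nu),\qquad \overline{\mathbf{SW}}_{p,\varepsilon}(\mu,\nu)=\int\overline{\mathbf W}_{p,\varepsilon}(\mu_\theta,\nu_\theta)\,d\sigma(\theta).$$
We take $p\in[1,2]$. On compact sets, $\overline{\mathbf W}_{p,\varepsilon}$ is then positive off the diagonal and metrizes weak convergence [3, Theorem 1]. For $p>2$ it takes negative values, for instance between $\delta_0$ and $(\delta_x+\delta_{-x})/2$ with $x$ small.

**Potentials.** Let $k(x)=e^{-|x|^p/\varepsilon}$ and $\|\gamma\|_k^2=\iint k(x-y)\,d\gamma\,d\gamma$. The kernel is positive definite, so $|k*\gamma|\le\|\gamma\|_k\le\|\gamma\|_{\rm TV}$. For compactly supported $\mu,\nu$, there are positive measures $\alpha,\beta$ such that, with $A=k*\alpha$ and $B=k*\beta$,
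$$\mu=B\alpha,\qquad\nu=A\beta,\qquad\mathbf W_{p,\varepsilon}(\mu,\nu)=-\varepsilon\int\log B\,d\mu-\varepsilon\int\log A\,d\nu.\tag{2}$$
They are unique up to $(\alpha,\beta)\mapsto(c\alpha,\beta/c)$, and the optimal plan is $\pi=k(x-y)\,\alpha\otimes\beta$ [3, Section 2.1].

When $\nu=\mu$, we take $\alpha=\beta=:\alpha_\mu$ and write $F_\mu=k*\alpha_\mu$. Then
$$\mu=F_\mu\alpha_\mu,\qquad\|\alpha_\mu\|_k=1,\qquad F_\mu\le1,\qquad\alpha_\mu\ge\mu,\qquad\alpha_\mu(\{y\})^2\le\mu(\{y\}).\tag{3}$$

**Hessian.** Let $T$ be the operator on $L^2(\mu)$ with kernel $k(x-y)/(F_\mu(x)F_\mu(y))$. For bounded $\varphi$ with $\int\varphi\,d\mu=0$, Lavenant et al. [11, Theorem 3.3] prove that
$$\lim_{t\to0}t^{-2}\,\overline{\mathbf W}_{p,\varepsilon}(\mu,\mu+t\varphi\mu)=\tfrac\varepsilon2\langle\varphi,(I-T^2)^{-1}T\varphi\rangle_{L^2(\mu)},\tag{4}$$
where the inverse is taken on functions of mean zero.

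**Energy distance.** For $p<2$ and a compactly supported signed measure $b$ of mass zero, let
$$\mathcal E_p(b)=-\tfrac12\iint|x-y|^p\,db\,db=c_{p,d}\int|\hat b(\xi)|^2|\xi|^{-d-p}\,d\xi,$$
where $c_{p,d}>0$ [14]. Fubini's theorem gives
$$\int\mathcal E_p(b_\theta)\,d\sigma(\theta)=m_{p,d}\,\mathcal E_p(b).\tag{5}$$

## 3 Comparing Sliced-Sinkhorn and Sinkhorn Divergences

We allow the slices a larger regularization than the ambient problem. Unless stated otherwise, $d\ge2$. All proofs are in the appendix.

**Definition 1.** For $R,\varepsilon>0$ and $\lambda\ge1$, let
$$K_p(R,\varepsilon,\lambda)=\sup_{\mu\ne\nu\in\mathcal P(\mathsf B_R)}\frac{\overline{\mathbf{SW}}_{p,\lambda\varepsilon}(\mu,\nu)}{\overline{\mathbf W}_{p,\varepsilon}(\mu,\nu)}.$$

Inequality (1) on $\mathsf B_R$ says that $K_p(R,\varepsilon,1)\le1$. By scaling, $K_p$ depends on $R$ and $\varepsilon$ only through $R^p/\varepsilon$. Two Dirac masses show that $K_p\ge m_{p,d}$.

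**An obstruction.** We first show that $K_p$ is large whenever projecting makes $F_\mu$ much smaller at some point. We write $F_{\mu,\theta}$ for the function $F_{\mu_\theta}$ on $\mathbb R$, computed with regularization $\lambda\varepsilon$.

**Proposition 1.** *Let $p\in[1,2)$. For any $\mu\in\mathcal P(\mathsf B_R)$, $|x|<R$ and $\theta\in\mathbb S^{d-1}$,*
$$K_p(R,\varepsilon,\lambda)\ge m_{p,d}\,\frac{F_\mu(x)^2}{F_{\mu,\theta}(\theta\cdot x)^2}.$$

For example, if $\mu$ is uniform on $N$ well-separated points of a hyperplane, then $\alpha_\mu$ has mass about $\sqrt N$. Projecting on the normal merges the points and reduces this mass to $1$.

**The distance cost.** For upper bounds, we control each slice by a weighted Cramér distance.

**Proposition 2.** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R$. Set $G(t)=(\mu-\nu)((t,\infty))$ and $\rho_\mu(t)=\int e^{-2|t-y|/\varepsilon}d\mu(y)$. Then*
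$$\overline{\mathbf W}_{1,\varepsilon}(\mu,\nu)\le\frac32\int_{\mathbb R}\frac{G^2}{\max\{|G|,\rho_\mu,\rho_\nu\}}\,dt.$$

Our main result shows that the hyperplane example is the worst case.

**Theorem 1.** *Let $\Lambda=1+\min\{R/\varepsilon,\,1/(\lambda-1)\}$, with $1/0=\infty$. There are $c_d,C_d>0$, depending only on $d$, such that for all $R,\varepsilon>0$ and $\lambda\ge1$,*
$$c_d\,\Lambda^{(d-1)/2}\le K_1(R,\varepsilon,\lambda)\le C_d\,\Lambda^{(d-1)/2}.$$

Uniform bounds on the potentials would only give a constant exponential in $R/\varepsilon$. To get the right power, we keep $F_\mu$ as a weight, first in a lower bound on $\overline{\mathbf W}_{1,\varepsilon}$ (Lemma S3) and then in an estimate for the dual Radon transform (Lemma S5). The second step uses a decomposition into caps and plates of the kind familiar in harmonic analysis [15].

**Intermediate costs.** For $1<p<2$, we pass through the energy distance.

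**Proposition 3.** *Let $p\in[1,2)$ and $d\ge1$. There is $C=C(p,d)$ such that for all $\mu,\nu\in\mathcal P(\mathsf B_R)$,*
$$\mathcal E_p(\mu-\nu)\le\overline{\mathbf W}_{p,\varepsilon}(\mu,\nu)\le Ce^{CR^p/\varepsilon}\,\mathcal E_p(\mu-\nu).$$

The first inequality combines two known facts: Schoenberg's embedding [16], and the splitting off of the means for the quadratic cost [11, Section 5.3].

**Theorem 2.** *Let $p\in(1,2)$ and $\lambda\ge1$. There are $c=c(p,\lambda)>0$ and $C=C(p)$ such that for all $d\ge2$ and $R,\varepsilon>0$,*
$$c\,m_{p,d}\,e^{cR^p/\varepsilon}\le K_p(R,\varepsilon,\lambda)\le C\,m_{p,d}\,e^{CR^p/\varepsilon}.$$

**The quadratic cost.** Here no comparison holds, however small the support.

**Theorem 3.** *For all $R,\varepsilon>0$ and $\lambda\ge1$, $K_2(R,\varepsilon,\lambda)=\infty$.*

The reason is analytic. The Hessian (4) involves $1/F_\mu$, which is meromorphic for $p=2$, and projecting moves its poles.

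## 4 Applications

We first return to (1). In high dimension, the small factor $m_{p,d}$ absorbs a moderate loss.

**Corollary 1.** *Let $p\in[1,2)$. There are $c_p,C_p>0$ such that, for all large $d$:*

*(i) inequality (1) holds on $\mathcal P(\mathsf B_R)$ if $R^p/\varepsilon\le c_p\log d$;*

*(ii) it fails for some $\mu,\nu\in\mathcal P(\mathsf B_R)$ if $R^p/\varepsilon\ge C_p\log d$.*

*For $p=1$ and every $d\ge2$, it holds whenever $R/\varepsilon$ is at most the positive number $\frac14\log\frac2{3m_{1,d}}$.*

Next, a slight increase of the regularization on the slices removes the dependence on the support.

**Corollary 2.** *Let $\varepsilon>0$ and $\eta\in(0,1]$. For all probability measures $\mu,\nu$ on $\mathbb R^d$ with finite first moments,*
$$\overline{\mathbf{SW}}_{1,(1+\eta)\varepsilon}(\mu,\nu)\le C_d\,\eta^{-(d-1)/2}\,\overline{\mathbf W}_{1,\varepsilon}(\mu,\nu).$$
*The order in $\eta$ is optimal. For $p\in(1,2]$, no such inequality holds, for any $\eta\ge0$ and any constant.*

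Finally, we obtain an analogue of the strong equivalence in [1, Corollary 1], with the exponent $1/(d+1)$ replaced by $1$.

**Corollary 3.** *Let $p\in[1,2)$. There is $C=C(p,d)$ such that on $\mathcal P(\mathsf B_R)$,*
$$C^{-1}e^{-CR^p/\varepsilon}\,\overline{\mathbf W}_{p,\varepsilon}\le\overline{\mathbf{SW}}_{p,\varepsilon}\le Ce^{CR^p/\varepsilon}\,\overline{\mathbf W}_{p,\varepsilon}.$$

## 5 Conclusion

Slicing decreases the entropic cost, but it can increase the debiased cost by a polynomial, exponential or unbounded factor, depending on $p$. Our lower bounds use small perturbations of particular discrete measures. They concern worst-case ratios and do not conflict with the Gaussian experiment in [1]. We have not determined the constant in the exponent of Theorem 2, nor the dependence of $c_d$ and $C_d$ on $d$ in Theorem 1.

## Broader Impact

This work is theoretical. It indicates when a Sliced-Sinkhorn value can safely be used as a lower bound for a Sinkhorn divergence.

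## A Postponed proofs for Section 3

By scaling, we take $\varepsilon=1$, and we write $S=\overline{\mathbf W}_{p,1}(\mu,\nu)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $d$.

### A.1 Preliminary results

**Sobolev spaces.** For $p<2$, let $s=(d+p)/2$. The Fourier transform of $k$ is a multiple of an isotropic stable density, so $\hat k(\xi)\asymp(1+|\xi|)^{-d-p}$ [17]. Hence
$$\|k*\gamma\|_{H^s}\le C\|\gamma\|_k,\qquad\Big|\int h\,d\gamma\Big|\le C\|h\|_{H^s}\|\gamma\|_k.\tag{S1}$$
In particular, $k\in H^s$ and $\|h\|_\infty\le C\|h\|_{H^s}$. We also use the product estimate [18, Chapter 2]
$$\|fg\|_{H^s}\le C_0\big(\|f\|_\infty\|g\|_{H^s}+\|g\|_\infty\|f\|_{H^s}\big),\qquad C_0\ge1.\tag{S2}$$
Finally, for a fixed $\psi\in C_c^\infty$ with translates $\psi_z$, $z\in\mathbb Z^d$,
$$\sum_z\|\psi_zf\|_{H^s}^2\le C_\psi\|f\|_{H^s}^2,\qquad\Big\|\sum_z\psi_zf_z\Big\|_{H^s}^2\le C_\psi\sum_z\|f_z\|_{H^s}^2.\tag{S3}$$
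This follows from Leibniz's rule for integer $s$, and by interpolation in general.

**An entropy formula.** Let $\pi_0=k(x-y)\,\alpha_\mu\otimes\alpha_\nu$. By (3), its mass is $1-\frac12\|\alpha_\mu-\alpha_\nu\|_k^2$. By (2),
$$S=\int\log\frac{F_\mu}B\,d\mu+\int\log\frac{F_\nu}A\,d\nu=\int\log\frac{d\pi}{d\pi_0}\,d\pi.\tag{S4}$$
Versions of this formula and of the next lemma appear in [10, Proposition 16] and [12, Lemma 4.11].

**Lemma S1.** *For every continuous $u$,*
$$S\ge\int u\,d(\mu-\nu)-\log\int e^{u(x)-u(y)}\,d\pi_0.\tag{S5}$$
*Moreover,*
$$S\ge\tfrac12\|\alpha_\mu-\alpha_\nu\|_k^2+\tfrac14\|\pi-\pi_0\|_{\rm TV}^2.\tag{S6}$$
*In particular, $\mu\mapsto F_\mu$ is continuous from $\mathcal P(\mathsf B_R)$, with the weak topology, to the uniform norm.*

*Proof.* Jensen's inequality in (S4) gives (S5). It also gives
$$S\ge-2\log\int\sqrt{d\pi\,d\pi_0}\ge2-2\int\sqrt{d\pi\,d\pi_0}=\int\big(\sqrt{d\pi}-\sqrt{d\pi_0}\big)^2+\tfrac12\|\alpha_\mu-\alpha_\nu\|_k^2.$$
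Both measures have mass at most $1$, so Cauchy–Schwarz yields (S6). Finally, $|F_\mu-F_\nu|\le\|\alpha_\mu-\alpha_\nu\|_k\le\sqrt{2S}$. ∎

**Lemma S2.** *Let $p\in[1,2]$, suppose $K=K_p(R,1,\lambda)<\infty$, and let $k_\lambda(t)=e^{-|t|^p/\lambda}$. For every $\mu\in\mathcal P(\mathsf B_R)$ and every signed measure $b$ on $\mathsf B_R$ of mass zero,*
$$\lambda\int\|b_\theta/F_{\mu,\theta}\|_{k_\lambda}^2\,d\sigma\le K\Big(\|b/F_\mu\|_k^2+e^{3(2R)^p}\|k*(b/F_\mu)\|_\infty^2\Big).$$

*Proof.* Suppose first that $b=\varphi\mu$ with $\varphi$ bounded. Then $b_\theta$ has a bounded density with respect to $\mu_\theta$.

The operator $T$ is positive semidefinite and Markov, and its kernel is at least $k_0=e^{-(2R)^p}$. Its spectrum on functions of mean zero therefore lies in $[0,1-k_0]$. On this interval,
$$\tau\le\frac{\tau}{1-\tau^2}\le\tau+\frac{\tau^2}{k_0}.$$
Also, $\langle\varphi,T\varphi\rangle=\|b/F_\mu\|_k^2$ and $T\varphi=F_\mu^{-1}\,k*(b/F_\mu)$, with $F_\mu\ge k_0$ on $\mathsf B_R$.

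Apply the definition of $K$ to $(\mu,\mu+tb)$, divide by $t^2$ and let $t\to0$. The claim follows from (4) and Fatou's lemma, using the lower spectral bound on each slice and the upper one in $\mathbb R^d$.

For general $b\neq0$, apply this to $(1-1/n)\mu+|b|/(n\|b\|_{\rm TV})$. Then let $n\to\infty$, using Lemma S1 and Fatou's lemma. ∎

### A.2 Proof of Proposition 1

We may assume $K<\infty$. Let $b$ have compact support and mass zero, and let $b^r$ be its image under $y\mapsto x+ry$. For small $r$, it is supported in $\mathsf B_R$.

The kernel $k$ is Lipschitz, and so is $1/F_\mu$ on $\mathsf B_R$. Thus the total mass of $b^r/F_\mu$ and $\|k*(b^r/F_\mu)\|_\infty$ are both $O(r)$. Writing $k=1+(k-1)$ and using $p<2$, we get
$$\|b^r/F_\mu\|_k^2=2r^p\,\mathcal E_p(b)/F_\mu(x)^2+o(r^p).$$
The same expansion holds on each slice, with an extra factor $1/\lambda$. Lemma S2, Fatou's lemma and (5) give
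$$\int\frac{\mathcal E_p(b_\theta)}{F_{\mu,\theta}(\theta\cdot x)^2}\,d\sigma\le\frac K{m_{p,d}F_\mu(x)^2}\int\mathcal E_p(b_\theta)\,d\sigma.$$
The function $\theta\mapsto F_{\mu,\theta}(\theta\cdot x)$ is even and continuous. It therefore suffices to make the measure $\mathcal E_p(b_\theta)\,d\sigma$, once normalized, concentrate at any given pair $\pm\theta_0$.

Fix a nonzero $\chi\in C_c^\infty$, and let $b$ have density $\partial_{\theta_0}[\chi(y)\cos(n\theta_0\cdot y)]$. Then
$$|\hat b(\xi)|=\tfrac12|\theta_0\cdot\xi|\,|\hat\chi(\xi-n\theta_0)+\hat\chi(\xi+n\theta_0)|,$$
so $\mathcal E_p(b)\gtrsim n^{2-d-p}$ for large $n$. For $\theta$ outside a fixed neighborhood of $\pm\theta_0$, we have $|t\theta\pm n\theta_0|\gtrsim|t|+n$. Hence $\mathcal E_p(b_\theta)=c_{p,1}\int|\hat b(t\theta)|^2|t|^{-1-p}dt$ decays faster than any power of $n$, uniformly in such $\theta$. Here we use that $|t|^{1-p}$ is integrable at $0$. ∎

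### A.3 Proof of Proposition 2

Let $\langle f,g\rangle_H=\frac12\int(fg+f'g')$. Since $k-k''=2\delta_0$, we have $\langle f,k*\gamma\rangle_H=\int f\,d\gamma$.

**Step 1: the product $AB$.** We split the Laplace kernel into its one-sided parts; see [19] for a related computation. Write $A(t)=A_-(t)+A_+(t)$ for the contributions of $\alpha$ on $(-\infty,t]$ and on $(t,\infty)$, and likewise for $B$. Then $A'=A_+-A_-$ almost everywhere, so $|A'|\le A$. Moreover,
$$G(t)=\pi(x>t\ge y)-\pi(y>t\ge x)=A_+B_--A_-B_+=\tfrac12(A'B-AB').$$
In particular, $|G|\le AB$. Since $B(t)\ge e^{-|t-x|}B(x)$,
$$A(t)B(t)\ge\int e^{-2|t-x|}B(x)\,d\alpha(x)=\rho_\mu(t).$$
Likewise $AB\ge\rho_\nu$. It remains to prove $S\le\frac32X$, where $X=\int G^2/(AB)$.

**Step 2: the divergence.** Let $Q=\sqrt{AB}$ and $\phi=\frac12\log(A/B)$. The function $\phi$ is bounded and Lipschitz, and $G=Q^2\phi'$. Hence $\int\phi\,d(\mu-\nu)=\int Q^2\phi'^2=X$, and (S4) becomes
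$$S=X+\int\log\frac{F_\mu}Q\,d\mu+\int\log\frac{F_\nu}Q\,d\nu.$$
Let $f=F_\mu-Q$. Using $\log y\le y-1$ and $\mu/Q=e^{-\phi}\alpha$,
$$\int\log\frac{F_\mu}Q\,d\mu\le\langle fe^{-\phi},A\rangle_H=\langle f,Q\rangle_H+\frac12\int Q\phi'\Big(f'-f\frac{A'}A\Big)\le\langle f,Q\rangle_H+\sqrt X\,\|f\|_H.$$
Now $\|F_\mu\|_H=1$ and $1=\langle A,B\rangle_H=\|Q\|_H^2-X/2$. Therefore $\langle f,Q\rangle_H=-X/4-\|f\|_H^2/2$, and the right side above is at most $X/4$. The term with $\nu$ is bounded in the same way. ∎

### A.4 Proof of Theorem 1

Here $p=1$ and $s=(d+1)/2$. For $z\in\mathbb Z^d$, let $\mathsf D_z$ be the ball of radius $2\sqrt d$ around $z$. Define the seminorm
$$[u]_z=\inf\{\|w\|_{H^s}:\ w-u\text{ is constant on }\mathsf D_z\}.$$
The oscillation of $u$ on $\mathsf D_z$ is at most $C[u]_z$. Let $Z=\mathbb Z^d\cap\mathsf B_{R+\sqrt d}$ and
$$N_\mu(u)=\sum_{z\in Z}F_\mu(z)^2[u]_z^2.$$

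**Lemma S3.** *For $\mu,\nu\in\mathcal P(\mathsf B_R)$ and every $\frac12$-Lipschitz function $u$,*
$$S\ge\int u\,d(\mu-\nu)-C\big(N_\mu(u)+N_\nu(u)\big).$$

*Proof.* Write $\Delta=u(x)-u(y)$ and $h(x)=\int\Delta\,k(x-y)\,d\alpha_\nu(y)$. By antisymmetry, $\int h\,d\alpha_\nu=0$. So (S5) and $\log y\le y-1$ give
$$S\ge\int u\,d(\mu-\nu)+\tfrac12\|\alpha_\mu-\alpha_\nu\|_k^2-\int h\,d(\alpha_\mu-\alpha_\nu)-\int(e^\Delta-1-\Delta)\,d\pi_0.\tag{S7}$$

*Chains.* For distinct $x,y\in\mathsf B_R$, let $x=x_0,\dots,x_n=y$ run along the segment $[x,y]$ in unit steps, the last one possibly shorter. For $i<n$, let $z_i\in Z$ be a lattice point nearest to $x_i$. Each lattice point occurs at most $C$ times. The increments $a_i=u(x_i)-u(x_{i+1})$ satisfy $|a_i|\le\min\{\frac12,C[u]_{z_i}\}$. Since $k$ is multiplicative along a segment,
$$|\Delta|\,k(x-y)\le C\sum_{z'\in Z}k(x-z')\,[u]_{z'}\,k(z'-y).\tag{S8}$$

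*The remainder.* Expand $e^\Delta=\prod_i(1+(e^{a_i}-1))$ according to the first and last index used. This gives
$$e^\Delta-1-\Delta=\sum_i(e^{a_i}-1-a_i)+\sum_{i<j}(e^{a_i}-1)(e^{a_j}-1)e^{a_{i+1}+\dots+a_{j-1}}\le C\sum_{i\le j}|a_i||a_j|e^{|x_i-x_j|/2}.$$
Multiply by $k(x-y)=k(x-x_i)k(x_i-x_j)k(x_j-y)$ and integrate against $\alpha_\mu\otimes\alpha_\nu$. By Young's inequality on $\mathbb Z^d$,
$$\int(e^\Delta-1-\Delta)\,d\pi_0\le C\sum_{z,z'\in Z}F_\mu(z)[u]_z\,e^{-|z-z'|/2}\,F_\nu(z')[u]_{z'}\le C\big(N_\mu(u)+N_\nu(u)\big).$$

*The linear term.* Let $(\chi_z)_{z\in\mathbb Z^d}$ be a partition of unity by translates of a smooth function supported in $\mathsf B_{\sqrt d}$. Then $\sum_{z\in Z}\chi_z=1$ on $\mathsf B_R$. For all $y$,
$$\|\chi_z\,k(\cdot-y)\|_{H^s}\le Ck(z-y).$$
Indeed, for $|y-z|\le\sqrt d+1$ this holds because $k\in H^s$. Otherwise, each derivative of $k(\cdot-y)$ is $O(k(z-y))$ on the support of $\chi_z$. In particular, $\|\chi_zF_\nu\|_{H^s}\le CF_\nu(z)$.

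For $z\in Z$, let $\bar z$ be the point of $\mathsf B_R$ nearest to $z$, and write
$$h=(u-u(\bar z))F_\nu+\int(u(\bar z)-u(y))\,k(\cdot-y)\,d\alpha_\nu(y).$$
On $\mathsf D_z$ we have $u-u(\bar z)=w-w(\bar z)$ for every $w$ in the definition of $[u]_z$. Applying (S2) to the first term and (S8) to the second,
$$\|\chi_zh\|_{H^s}\le C\sum_{z'\in Z}k(z-z')\,F_\nu(z')[u]_{z'}.$$
By (S3) and Young's inequality, $\|\sum_{z\in Z}\chi_zh\|_{H^s}^2\le CN_\nu(u)$. Then (S1) gives
$$\int h\,d(\alpha_\mu-\alpha_\nu)\le CN_\nu(u)^{1/2}\|\alpha_\mu-\alpha_\nu\|_k\le\tfrac12\|\alpha_\mu-\alpha_\nu\|_k^2+CN_\nu(u).$$
Inserting the two bounds in (S7) concludes the proof. ∎

We apply this lemma to averages of ridge functions. For $v\in L^2(\sigma\otimes dt)$, define
$$Uv(x)=\int_{\mathbb S^{d-1}}\int_0^{\theta\cdot x}v(\theta,t)\,dt\,d\sigma(\theta).$$

**Lemma S4.** *Suppose $v$ vanishes outside $\kappa\times\mathbb R$, where $\kappa\subset\mathbb S^{d-1}$. For every finite $P\subset\mathbb Z^d$,*
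$$\sum_{z\in P}[Uv]_z^2\le C\big(1+\sigma(\kappa)\,\#P\big)\|v\|_{L^2}^2.$$

*Proof.* Let $\hat v(\theta,\omega)$ be the Fourier transform in $t$. Split $v=v_0+v_1$ into the frequencies $|\omega|\le1$ and $|\omega|>1$.

Every derivative of $Uv_0$ of positive order is bounded by $\int_\kappa\int_{-1}^1|\hat v|\le C\sigma(\kappa)^{1/2}\|v\|_{L^2}$. Multiplying $Uv_0-Uv_0(z)$ by a cutoff gives $[Uv_0]_z^2\le C\sigma(\kappa)\|v\|_{L^2}^2$.

Up to an additive constant, $Uv_1$ equals
$$w(x)=\frac1{2\pi}\int\int_{|\omega|>1}\frac{\hat v(\theta,\omega)}{i\omega}e^{i\omega\theta\cdot x}\,d\omega\,d\sigma.$$
In polar coordinates, $|\hat w(r\theta)|\le Cr^{-d}(|\hat v(\theta,r)|+|\hat v(-\theta,-r)|)\mathbf 1_{r>1}$. Since $2s=d+1$, this gives $\|w\|_{H^s}\le C\|v\|_{L^2}$. By (S3), $\sum_{z\in\mathbb Z^d}[Uv_1]_z^2\le C\|v\|_{L^2}^2$. ∎

**Lemma S5.** *Let $\mu\in\mathcal P(\mathsf B_R)$ and $\rho_\mu(\theta,t)=\int e^{-2|t-\theta\cdot y|/\lambda}d\mu(y)$. For all $v\in L^2$,*
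$$N_\mu(Uv)\le C\Lambda^{(d-1)/2}\iint v^2\rho_\mu\,dt\,d\sigma.$$

*Proof.* The weight $\rho_\mu$ increases with $\lambda$, and $1\le\Lambda\le2$ for $\lambda\ge2$. So we may assume $\lambda=1+\eta$ with $0\le\eta\le1$.

Let $\Omega_1=\mathsf B_1$, and $\Omega_\ell=\mathsf B_\ell\setminus\mathsf B_{\ell/2}$ for $\ell=2,4,8,\dots$ Then $F_\mu=\sum_\ell F_\ell$, where
$$F_\ell(z)=\int_{z+\Omega_\ell}e^{-|y-z|}\,d\alpha_\mu(y).$$
For $z\in Z$, only scales $\ell\le C(1+R)$ contribute.

Fix $\ell$. Take a maximal $\ell^{-1/2}$-separated set $\{\theta_\kappa\}$ on the sphere, and partition the sphere into the corresponding Voronoi cells $\kappa$. Set $u_\kappa=U(\mathbf 1_\kappa v)$ and
$$q_\kappa(w)=\frac{|w|^2-(\theta_\kappa\cdot w)^2}\ell,\qquad M_\kappa(z)=\int_{z+\Omega_\ell}e^{-2|y-z|+q_\kappa(y-z)/8}\,d\mu(y).$$

**Step 1.** We show that, whenever $F_\ell(z)>0$,
$$F_\ell(z)^2\sum_\kappa M_\kappa(z)^{-1}\le C\ell^{(d-1)/2}.\tag{S9}$$

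Translate so that $z=0$, and let $\zeta=e^{-2|y|}\mu|_{\Omega_\ell}$. Partition $\Omega_\ell$ into thin sectors $\Gamma$, according to the Voronoi cells of a maximal $\ell^{-1}$-separated set of directions. If $\ell=1$, put the origin in any sector.

If $y,y'\in\Gamma$ and $|y|\le|y'|$, then $|y-y'|\le|y'|-|y|+2$. Hence $e^{-|y|-|y'|}\le e^2e^{-2|y|}k(y-y')$. Since $F_\mu\alpha_\mu=\mu$,
$$\Big(\int_\Gamma e^{-|y|}d\alpha_\mu\Big)^2\le2e^2\int_\Gamma e^{-2|y|}F_\mu(y)\,d\alpha_\mu(y)=2e^2\zeta(\Gamma).\tag{S10}$$

Next, for every $\kappa$ and every $y\in\Omega_\ell$ respectively,
$$\sum_\Gamma\sup_\Gamma e^{-q_\kappa/16}\le C\ell^{(d-1)/2},\qquad\sum_\kappa e^{-q_\kappa(y)/16}\le C.\tag{S11}$$
This is clear for $\ell=1$. For $\ell\ge2$, we have $q_\kappa(y)\ge\frac\ell8\operatorname{dist}(y/|y|,\{\pm\theta_\kappa\})^2$. A spherical cap of radius $j\ell^{-1/2}$, $j\ge1$, meets at most $C(j\sqrt\ell)^{d-1}$ of the fine cells and contains at most $Cj^{d-1}$ of the points $\theta_\kappa$. Summing over $j$ gives (S11).

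Let $Y=e^{q_\kappa/16}$, and let $\mathbb E$ denote the average under $\zeta$. By (S10), Cauchy–Schwarz and the first bound in (S11), $F_\ell(0)^2\le C\ell^{(d-1)/2}\int Y\,d\zeta$. Since $M_\kappa(0)=\int Y^2d\zeta$, Jensen's inequality gives
$$\frac{F_\ell(0)^2}{C\ell^{(d-1)/2}M_\kappa(0)}\le\frac{\mathbb EY}{\mathbb EY^2}\le\frac1{\mathbb EY}\le\mathbb E\,e^{-q_\kappa/16}.$$
Summing over $\kappa$ with the second bound in (S11) proves (S9).

**Step 2.** We show that, for each $\kappa$,
$$\sum_{z\in\mathbb Z^d}M_\kappa(z)[u_\kappa]_z^2\le Ce^{-\eta\ell/2}\int_\kappa\int v^2\rho_\mu\,dt\,d\sigma.\tag{S12}$$

Let $w\in\Omega_\ell$ and $\theta\in\kappa$, and let $w_\perp$ be the component of $w$ orthogonal to $\theta$. Since $|\theta-\theta_\kappa|\le\ell^{-1/2}$, we have $\sqrt{\ell q_\kappa(w)}\le|w_\perp|+\sqrt\ell$. Therefore
$$2|w|-2|\theta\cdot w|\ge|w_\perp|^2/\ell\ge q_\kappa(w)/2-1.$$
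Also $2|w|(1-1/\lambda)\ge\eta(\ell-1)/2$. Together, these give
$$e^{-2|w|}\le C\,e^{-\eta\ell/2}\,e^{-q_\kappa(w)/4}\,e^{-2|\theta\cdot w|/\lambda}.\tag{S13}$$

Tile $\mathbb R^d$ by a grid of boxes $P$ with centers $x_P$, of side $1$ along $\theta_\kappa$ and $\sqrt\ell$ in the other directions. Let
$$E_P=\{(\theta,t):\ \theta\in\kappa,\ |t-\theta\cdot x_P|\le4\sqrt d\}.$$
If $z\in P$, $x\in\mathsf D_z$ and $\theta\in\kappa$, then $(\theta,\theta\cdot x)\in E_P$. Thus $u_\kappa-U(\mathbf 1_{E_P}v)$ is constant on $\mathsf D_z$. Each box contains at most $C\ell^{(d-1)/2}$ lattice points, and $\sigma(\kappa)\le C\ell^{-(d-1)/2}$. Lemma S4 yields
$$\sum_{z\in P\cap\mathbb Z^d}[u_\kappa]_z^2\le C\iint_{E_P}v^2.$$

For $z\in P$ we have $q_\kappa(y-z)\ge q_\kappa(y-x_P)/2-d$. So (S13) gives, for every $(\theta,t)\in E_P$,
$$M_\kappa(z)\le Ce^{-\eta\ell/2}\int e^{-q_\kappa(y-x_P)/16}\,e^{-2|t-\theta\cdot y|/\lambda}\,d\mu(y).$$
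Combining the last two displays and summing over $P$, the left side of (S12) is at most
$$Ce^{-\eta\ell/2}\int_\kappa\int v(\theta,t)^2\int e^{-2|t-\theta\cdot y|/\lambda}\sum_{P:\,(\theta,t)\in E_P}e^{-q_\kappa(y-x_P)/16}\,d\mu(y)\,dt\,d\sigma.$$
Since $\theta\cdot\theta_\kappa\ge\frac12$, each column of boxes parallel to $\theta_\kappa$ contributes at most $C$ terms to the inner sum. The sum over columns is a Gaussian sum over a translate of $\mathbb Z^{d-1}$, so it is at most $C$. This proves (S12).

**Step 3.** Since $[Uv]_z\le\sum_\kappa[u_\kappa]_z$, Cauchy–Schwarz with (S9) and (S12) gives
$$\sum_zF_\ell(z)^2[Uv]_z^2\le C\ell^{(d-1)/2}e^{-\eta\ell/2}\iint v^2\rho_\mu.$$
We conclude by Minkowski's inequality over the dyadic scales. Indeed, as $d\ge2$,
$$\sum_{\ell\le C(1+R)}\ell^{(d-1)/4}e^{-\eta\ell/4}\le C\Lambda^{(d-1)/4}.\qquad∎$$

We can now prove Theorem 1.

*Upper bound.* Let $G(\theta,t)=(\mu_\theta-\nu_\theta)((t,\infty))$, and set
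$$v=\frac G{\max\{|G|,\rho_\mu,\rho_\nu\}},\qquad\Psi=\iint vG\,dt\,d\sigma.$$
By Proposition 2, $\overline{\mathbf{SW}}_{1,\lambda}(\mu,\nu)\le\frac32\Psi$.

We have $|v|\le1$, and $v=0$ for $|t|>R$. So $v\in L^2$ and $Uv$ is $1$-Lipschitz. Moreover,
$$\int Uv\,d(\mu-\nu)=\Psi,\qquad\iint v^2(\rho_\mu+\rho_\nu)\le2\Psi.$$
For $0<\tau\le\frac12$, Lemma S3 with $u=\tau Uv$ and Lemma S5 give
$$S\ge\tau\Psi-C\tau^2\Lambda^{(d-1)/2}\Psi.$$
We may assume $C\ge1$. Taking $\tau=(2C\Lambda^{(d-1)/2})^{-1}$ yields $\Psi\le4C\Lambda^{(d-1)/2}S$.

*Lower bound.* Let $L=\min\{R/2,1/(\lambda-1)\}$. If $L<1$, then $\Lambda\le3$ and the bound $K_1\ge m_{1,d}$ suffices.

Otherwise, $\Lambda\le3L$. Let $\mu$ be uniform on the points $(L,j)$ with $j\in\mathbb Z^{d-1}$ and $|j|\le\sqrt L$. There are $N\ge cL^{(d-1)/2}$ of them, each of norm at most $L+\frac12\le R$.

By (3), each atom of $\alpha_\mu$ has mass at most $N^{-1/2}$. Hence $F_\mu\le CN^{-1/2}$ on the support of $\mu$. Since $\mu=F_\mu\alpha_\mu$, each atom then has mass at least $cN^{-1/2}$. Thus $F_\mu(0)\ge c\sqrt Ne^{-L}$.

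For $\theta=e_1$, we have $\mu_\theta=\delta_L$ and $F_{\mu,\theta}(0)=e^{-L/\lambda}\le e^{1-L}$. Proposition 1 gives $K_1\ge cN$. ∎

### A.5 Proof of Proposition 3

*Lower bound.* By [16], there is a continuous map $\Phi$ into a Hilbert space with $\|\Phi(x)-\Phi(y)\|^2=|x-y|^p$. Let $a=\int\Phi\,d(\mu-\nu)$, so that $\|a\|^2=\mathcal E_p(\mu-\nu)$. Taking $u=2\langle a,\Phi\rangle$ in (S5),
$$S\ge\|a\|^2-\log\iint e^{-\|\Phi(x)-a-\Phi(y)\|^2}\,d\alpha_\mu(x)\,d\alpha_\nu(y).$$
The Gaussian kernel on a Hilbert space is positive definite and translation invariant. So the last integral is at most $\|\alpha_\mu\|_k\|\alpha_\nu\|_k=1$.

*Upper bound.* We first show that
$$S\le\int\log\frac{F_\mu}B\,d(\mu-\nu).\tag{S14}$$
Jensen's inequality under the self-coupling $k\,\alpha_\nu\otimes\alpha_\nu$ gives
$$\int\log\frac{F_\nu^2}{AB}\,d\nu\le\log\iint\frac{k(x-y)}{B(x)}\,d\nu(x)\,d\beta(y)=0.$$
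Also $\int\log(F_\mu/F_\nu)\,d\nu\le\log\int F_\mu\,d\alpha_\nu\le0$. Adding the two gives $\int\log(F_\nu/A)\,d\nu\le-\int\log(F_\mu/B)\,d\nu$. Then (S4) implies (S14).

Let $\delta=e^{-2(2R+1)^p}$, and normalize (2) so that $\alpha$ and $\alpha_\mu$ have equal mass. By (3), this mass lies in $[1,e^{(2R)^p/2}]$. Since $\pi$ has mass $1$, the mass of $\beta$ lies in $[e^{-(2R)^p/2},e^{(2R)^p}]$. Hence $F_\mu$ and $B$ lie between $\delta$ and $1/\delta$ on $\mathsf B_{R+1}$, and their $H^s$ norms are at most $C/\delta$.

Dividing $\pi-\pi_0$ by $k(x-y)$ and taking the second marginal gives $\|\beta-\alpha_\nu\|_{\rm TV}\le\delta^{-1}\|\pi-\pi_0\|_{\rm TV}$. By (S1) and (S6),
$$\|F_\mu-B\|_{H^s}\le C\|\alpha_\mu-\beta\|_k\le C\delta^{-1}\sqrt S.\tag{S15}$$

We pass to logarithms by a standard argument from norm-controlled inversion [20]. Take a smooth $0\le\chi\le1$, equal to $1$ on $\mathsf B_R$ and supported in $\mathsf B_{R+1}$, with $\|\chi\|_{H^s}\le C(1+R)^{d/2}\le C/\delta$. For $t\in[0,1]$, let
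$$f_t=\chi\cdot\big(1-\delta(tF_\mu+(1-t)B)\big).$$
Then $0\le f_t\le1-\delta^2$ and $\|f_t\|_{H^s}\le C/\delta$. Splitting $n=\lceil n/2\rceil+\lfloor n/2\rfloor$ in (S2) gives, by induction,
$$\|f_t^n\|_{H^s}\le(2C_0)^{\lceil\log_2n\rceil}(1-\delta^2)^{n-1}\|f_t\|_{H^s}.$$
Therefore $\sum_{n\ge1}\|f_t^n\|_{H^s}\le C\delta^{-C}$. On $\mathsf B_R$, the function $\log(F_\mu/B)$ coincides with
$$h=\delta(F_\mu-B)\int_0^1\sum_{n\ge0}f_t^n\,dt.$$
By (S2) and (S15), $\|h\|_{H^s}\le C\delta^{-C}\sqrt S$. Finally, (S14) and the Fourier formula for $\mathcal E_p$ give $S\le C\delta^{-C}\sqrt S\,\mathcal E_p(\mu-\nu)^{1/2}$, which is the claim. ∎

### A.6 Proof of Theorem 2

*Upper bound.* Apply the upper bound of Proposition 3 to each slice, then (5), then the lower bound of Proposition 3 in $\mathbb R^d$. The only constant involved is $C(p,1)$.

*Lower bound.* Let $L=R/2$. Since $K_p\ge m_{p,d}$, we may assume $L^p\ge\lambda$. Set
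$$\tau=(4\lambda)^{-1/(p-1)}\le\tfrac14,\qquad a=e^{-(1+\tau/2)L^p/\lambda},\qquad y=L(e_1+e_2),\qquad x=y+\tau Le_1.$$
Then $|y|<|x|<R$. Let $\mu=(1-a^2)\delta_0+a^2\delta_y$.

We have $k(y)=e^{-2^{p/2}L^p}\le a$. By (3), $F_\mu(y)\le a+k(y)\le2a$. Hence $\alpha_\mu(\{y\})\ge a/2$, and
$$F_\mu(x)\ge\tfrac a2\,e^{-\tau^pL^p}.$$

Now take $\theta=e_1$. By (3), the atom of $\alpha_{\mu_\theta}$ at $0$ has mass in $[\frac12,1]$. So $F_{\mu,\theta}(L)\ge\frac12e^{-L^p/\lambda}$, and the atom at $L$ has mass at most $2a^2e^{L^p/\lambda}=2e^{-(1+\tau)L^p/\lambda}$. It follows that
$$F_{\mu,\theta}\big((1+\tau)L\big)\le3e^{-(1+\tau)L^p/\lambda}.$$
Since $\tau^p=\tau/(4\lambda)$, Proposition 1 gives $K_p\ge\frac1{36}\,m_{p,d}\,e^{\tau L^p/(2\lambda)}$. ∎

### A.7 Proof of Theorem 3

Suppose $K=K_2(R,1,\lambda)<\infty$. In this proof, $C$ may also depend on $R$, $\lambda$ and $K$. Let $\mu=\frac12(\delta_{Re_1}+\delta_{-Re_1})$. By symmetry,
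$$F_\mu(te_1)=F_\mu(0)\,e^{-t^2}\cosh(2Rt),\qquad F_{\mu,\theta}(\theta_1t)=F_{\mu,\theta}(0)\,e^{-\theta_1^2t^2/\lambda}\cosh(2R\theta_1^2t/\lambda).$$

Let $\gamma$ be an odd signed measure on $[-R,R]$. Let $b=\cosh(2Rt)\,\gamma$, placed on the first coordinate axis. Then $b$ has mass zero, and
$$\|b/F_\mu\|_k^2=F_\mu(0)^{-2}\iint e^{2tt'}\,d\gamma\,d\gamma.$$
Put $r_\theta(t)=\cosh(2Rt)/\cosh(2R\theta_1^2t/\lambda)$. Since $F_{\mu,\theta}(0)\le1$,
$$\lambda\|b_\theta/F_{\mu,\theta}\|_{k_\lambda}^2\ge\lambda\iint e^{2\theta_1^2tt'/\lambda}r_\theta(t)r_\theta(t')\,d\gamma\,d\gamma\ge2\theta_1^2\Big(\int t\,r_\theta(t)\,d\gamma\Big)^2.$$
The last step expands the exponential and keeps one term of the resulting sum of squares.

Choose $\tau\in(0,1)$ such that $\lambda/\tau^2$ is not an integer. Define
$$V(t)=\int_{|\theta_1|\le\tau}\frac{|\theta_1|\,d\sigma(\theta)}{\cosh(2R\theta_1^2t/\lambda)},\qquad g(t)=t\cosh(2Rt)\,V(t).$$
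Lemma S2, the bound $|k*(b/F_\mu)|\le\|b/F_\mu\|_k$ and Cauchy–Schwarz give
$$\Big(\int g\,d\gamma\Big)^2\le C\iint e^{2tt'}\,d\gamma\,d\gamma.$$
For odd $n$, apply this to the odd measure $\gamma=\frac1{n!\,h^n}\sum_{j=0}^n(-1)^j\binom nj\delta_{(n/2-j)h}$, and let $h\to0$. We obtain
$$\big(g^{(n)}(0)/n!\big)^2\le C\,2^n/n!.$$

The function $g$ is odd and analytic near $0$, so its germ extends to an entire function. Hence the germ of $V$ extends meromorphically to $\mathbb C$, with poles only at zeros of $\cosh(2Rt)$. Its radius of convergence at $0$ is therefore infinite or an odd multiple of $\pi/(4R)$.

On the other hand, the $n$-th Taylor coefficient of $V$ is that of $1/\cosh$ multiplied by
$$(2R/\lambda)^n\int_{|\theta_1|\le\tau}|\theta_1|^{2n+1}\,d\sigma.$$
For $d\ge2$, $\theta_1$ has a positive density on $(-1,1)$, so the $n$-th root of this factor tends to $2R\tau^2/\lambda$. The series of $1/\cosh$ has radius $\pi/2$. The radius for $V$ is thus $(\lambda/\tau^2)\,\pi/(4R)$, which contradicts the choice of $\tau$. ∎

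## B Postponed proofs for Section 4

### B.1 Proof of Corollary 1

For $p>1$, combine Theorem 2 with $m_{p,d}\asymp d^{-p/2}$.

Let $p=1$ and $\varepsilon=1$. In Proposition 2, $G$ vanishes outside $[-R,R]$, and $\rho_\mu\ge e^{-4R}$ on that interval. Also $\int G^2=\mathcal E_1(\mu-\nu)$ on the line. With (5) and Proposition 3, this gives
$$K_1(R,1,1)\le\tfrac32\,m_{1,d}\,e^{4R}.$$
This proves (i). It also proves the last statement, since $m_{1,2}=2/\pi$ and $m_{1,d}\le3^{-1/2}$ for $d\ge3$.

For (ii), let $n=d-1$, $L=2\log n$ and $r=(\log n)/\sqrt2$. Let $\mu$ be uniform on the points $Le_1+re_i$, $2\le i\le d$, which lie in $\mathsf B_{3\log d}$. Their mutual distances equal $\log n$. By symmetry, the atoms of $\alpha_\mu$ have a common mass $a$, and $a^2(1+(n-1)/n)=1/n$. Therefore
$$F_\mu(0)^2\ge\tfrac n2\,e^{-2L-r^2/L}=\tfrac12\,n^{3/4}\,F_{\mu,e_1}(0)^2.$$
For $R\ge3\log d$, Proposition 1 gives $K_1\ge\frac12m_{1,d}\,n^{3/4}$. This exceeds $1$ for large $d$. ∎

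### B.2 Proof of Corollary 2

For compactly supported measures, the inequality and its optimality follow from Theorem 1 with $R\to\infty$. The statement for $p>1$ follows from Theorems 2 and 3.

To remove the compactness assumption, we use the argument of [21]. Given a coupling of $\mu$ and $\nu$, apply to its two coordinates the Markov kernels of optimal $\mathbf W_1$ plans from $\mu$ to $\mu'$ and from $\nu$ to $\nu'$. The relative entropy does not increase, so
$$|\mathbf W_{1,\varepsilon}(\mu,\nu)-\mathbf W_{1,\varepsilon}(\mu',\nu')|\le\mathbf W_1(\mu,\mu')+\mathbf W_1(\nu,\nu').$$
Projections do not increase $\mathbf W_1$. Hence both sides of the claimed inequality are continuous for $\mathbf W_1$, and compactly supported measures are dense. ∎

### B.3 Proof of Corollary 3

By Proposition 3 and (5), both $\overline{\mathbf W}_{p,\varepsilon}(\mu,\nu)$ and $\overline{\mathbf{SW}}_{p,\varepsilon}(\mu,\nu)/m_{p,d}$ lie between $\mathcal E_p(\mu-\nu)$ and $Ce^{CR^p/\varepsilon}\mathcal E_p(\mu-\nu)$. ∎
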